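# Isotonic Regression by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rote showed that a short program with one priority queue computes a weighted isotonic $L_1$ regression of a sequence of $n$ real numbers, with positive weights, in $O(n\log n)$ time and $O(n)$ space. His proof uses dynamic programming over piecewise linear convex functions. We prove the same theorem, for the same program, without such functions and without induction over subproblems. We note when each piece of weight enters and leaves the queue. Rearranging one sum then gives a lower bound on the error of every increasing sequence, and the output of the program attains this bound.

**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms, Mathematics of computing → Regression analysis

**Keywords and phrases** Isotonic regression, priority queue, double counting, duality

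## 1 Problem Statement: Weighted Isotonic $L_1$ Regression

The input consists of real numbers $a_1,\dots,a_n$ and real weights $w_1,\dots,w_n>0$. A sequence $y$ is called *increasing* if $y_1\le y_2\le\dots\le y_n$. The task is this:

> Among all increasing sequences $y$, find one with the smallest error
> $$E(y)=\sum_{i=1}^n w_i\,|y_i-a_i|. \tag{1}$$

Algorithms with running time $O(n\log n)$ were given by Ahuja and Orlin [1], by Stout [10], and by Rote [9]. We are concerned with the last of these, whose only data structure is a priority queue. Earlier correctness proofs are discussed in Section 9.

## 2 Our Proof

We give a new proof of the main theorem of [9], which is Theorem 3 below.

Think of the queue as holding *mass* at various positions, and let $y$ be any increasing sequence. Write $t^+=\max\{t,0\}$. A unit of mass at position $a$ is charged $(a-y_i)^+$ if it enters the queue in round $i$, and a further $y_j$ if it leaves in round $j$. Up to a constant, the charges add up to $E(y)$. A unit that leaves pays at least $a$ in total, and a unit that stays pays at least $0$. When $y$ is the output of the algorithm, every unit pays exactly this minimum.

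Sections 3–6 carry out this argument. They use no result from the literature other than the time bounds for a binary heap.

## 3 The Algorithm

Algorithm 1 is Algorithm 3 of [9], with its final loop written out. Ties between equal positions may be broken in any way, as long as *deletemax* deletes the entry that *findmax* reports.

**Algorithm 1:** Weighted isotonic $L_1$ regression (Rote [9]).

```
Q := empty max-priority queue, keyed by position
for k := 1, ..., n do                                  // round k
    Q.insert(new entry with position a_k and value 2w_k)
    s := -w_k
    B := Q.findmax
    while s + B.value <= 0 do
        s := s + B.value
        Q.deletemax
        B := Q.findmax
    B.value := s + B.value
    p_k := B.position
z_n := p_n
for k := n-1, ..., 1 do
    z_k := min{z_{k+1}, p_k}
```

We call the value of an entry its mass. During round $k$, the quantity $-s\ge0$ is the part of $w_k$ that has still to be removed. The while-loop removes the top entry as long as its mass is at most $-s$. The line after the loop takes the remainder from the next entry, whose mass stays positive. The queue never runs empty, because the round puts in more than it takes out. In words:

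> **Round $k$.** Insert mass $2w_k$ at position $a_k$. Remove mass $w_k$, always from the top of the queue. Let $p_k$ be the highest position that is still occupied.

The final loop produces the increasing sequence

$$z_k=\min\{p_k,p_{k+1},\dots,p_n\}. \tag{2}$$

## 4 Following the Mass

Let *entry $i$* be the entry inserted in round $i$. For $i\le j$, let $x_{ij}\ge0$ be the mass taken from entry $i$ in round $j$. Let $r_i\ge0$ be the mass of entry $i$ that is never removed. Counting by entries and by rounds, we get

$$2w_i=r_i+\sum_{j\ge i}x_{ij},\qquad\qquad w_j=\sum_{i\le j}x_{ij}. \tag{3}$$

▶ **Lemma 1.**

(a) *If $x_{ij}>0$, then $z_i=z_j\le a_i$.*

(b) *If $r_i>0$, then $z_i\ge a_i$.*

**Proof.** If entry $i$ is in the queue at the end of round $k$, then $p_k\ge a_i$. In case (b) this holds for all $k\ge i$, so $z_i\ge a_i$ by (2).

In case (a) it holds for $i\le k<j$. Moreover, entry $i$ is at the top at some moment after the insertion of round $j$, so $z_j\le p_j\le a_i$. Hence $z_i=\min\{p_i,\dots,p_{j-1},z_j\}=z_j$. ◀

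## 5 The Lower Bound

▶ **Lemma 2.** *Every increasing sequence $y$ satisfies $E(y)\ge E(z)$.*

**Proof.** We apply the identity $|y_i-a_i|+a_i=2(a_i-y_i)^++y_i$ and then substitute (3):

$$
\begin{aligned}
E(y)+\sum_i w_ia_i
&=\sum_i 2w_i\,(a_i-y_i)^+ +\sum_j w_j\,y_j\\
&=\sum_{i\le j}x_{ij}\bigl[(a_i-y_i)^+ +y_j\bigr]+\sum_i r_i\,(a_i-y_i)^+\\
&\ge\sum_{i\le j}x_{ij}\,a_i .
\end{aligned}
\tag{4}
$$

The last step holds because $(a_i-y_i)^++y_j\ge a_i-y_i+y_j\ge a_i$ for $i\le j$, and because the sum with the $r_i$ is nonnegative. The last line does not depend on $y$.

For $y=z$ we have equality: each bracket with $x_{ij}>0$ equals $a_i$ by Lemma 1(a), and the sum with the $r_i$ vanishes by Lemma 1(b). ◀

Table 1 shows an example. The removed masses, multiplied by their positions, add up to $2+12+6+11+5=36$, and $\sum_i w_ia_i=25$. By (4), no increasing sequence has an error below $11$. This is the error of $z=(2,4,4,4,4)$.

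| $k$ | $a_k$ | $w_k$ | removed in round $k$ | queue after round $k$ | $p_k$ | $z_k$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 1 | 1@2 | 1@2 | 2 | 2 |
| 2 | 6 | 2 | 2@6 | 2@6, 1@2 | 6 | 4 |
| 3 | 5 | 1 | 1@6 | 1@6, 2@5, 1@2 | 6 | 4 |
| 4 | 1 | 2 | 1@6, 1@5 | 1@5, 1@2, 4@1 | 5 | 4 |
| 5 | 4 | 1 | 1@5 | 2@4, 1@2, 4@1 | 4 | 4 |

**Table 1** A run of Algorithm 1. The symbol $m$@$a$ stands for mass $m$ at position $a$.

## 6 Runtime Analysis

This part is the same as in [9], and arithmetic operations and comparisons count as single steps. There are $n$ insertions. Every pass through the while-loop deletes an entry, so there are at most $n$ passes altogether. A binary heap performs an insertion or deletion in $O(\log n)$ time and *findmax* in constant time. Changing a mass does not change a key. The heap and the arrays $p$ and $z$ take $O(n)$ space. The numbers $x_{ij}$ and $r_i$ belong to the analysis and are not stored. Together with Lemma 2, this proves the theorem.

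▶ **Theorem 3** (Rote [9, Theorem 2]). *For all real $a_1,\dots,a_n$ and all positive weights $w_1,\dots,w_n$, Algorithm 1 computes an increasing sequence that minimizes* (1). *It takes $O(n\log n)$ time and $O(n)$ space.*

## 7 Unweighted Regression

When all weights are $1$, the mass comes in indivisible tokens. Round $k$ inserts two tokens at $a_k$ and deletes a highest token, say at position $d_k$. Each token has a single fate, and (4) becomes a sum with one term per token. It shows that the optimal error is $\sum_k(d_k-a_k)$.

## 8 Other Error Measures

The proof uses the absolute value only in the first line of (4), where the error is split into an entry charge and an exit charge. Other errors can be split in the same way. Suppose that we want to minimize $\sum_k h_k(y_k)$ over increasing sequences, where each $h_k$ is convex and piecewise linear, with a negative leftmost slope and a positive rightmost slope. Then

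$$h_k(t)=c_k+u_k\,t+\sum_{e\in I_k}m_e\,(b_e-t)^+,\qquad m_e>0,\qquad 0<u_k<\sum_{e\in I_k}m_e ,$$

where the finite set $I_k$ indexes the breakpoints $b_e$ of $h_k$.

Let round $k$ insert mass $m_e$ at position $b_e$ for each $e\in I_k$, and then remove mass $u_k$ from the top. Define $p_k$ and $z_k$ as before, and define $x_{ej}$ and $r_e$ for each entry $e$. Lemma 1 holds for $e\in I_i$, with $b_e$ in place of $a_i$ and with the same proof. The calculation (4) turns into

$$\sum_k\bigl(h_k(y_k)-c_k\bigr)=\sum_{i\le j}\sum_{e\in I_i}x_{ej}\bigl[(b_e-y_i)^++y_j\bigr]+\sum_i\sum_{e\in I_i}r_e\,(b_e-y_i)^+\ \ge\ \sum_{e,j}x_{ej}\,b_e ,$$

again with equality for $y=z$. Thus $z$ is optimal. If the functions are given in the above form, with $N$ breakpoints in total, $z$ is found in $O(N\log N)$ time. Dynamic programming is known to handle such errors as well; see [9, Section 10] and [6, Section 4.2].

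## 9 Other Proofs

The established proof for Algorithm 1 is by dynamic programming. Rote [9] considers the least error $f_k(t)$ of an increasing approximation of $a_1,\dots,a_k$ that ends with the value $t$, and he identifies the queue entries with breakpoints of $f_k$. Tutorials on the "slope trick" [8] and the recent account of Fernandes [2] take the same route. Kolmogorov, Pock, and Rolínek [6] had used a version of it, working with derivatives, for total variation problems on trees.

A second approach cuts the problem at every threshold and solves the resulting problems with binary variables; see Hochbaum and Queyranne [4], Stout [11], and Jordan, Mühlemann, and Ziegel [5].

The closest in spirit to our proof are the arguments by duality. Chakravarti [3] justified the *Pool Adjacent Violators* algorithm for isotonic median regression by recognizing it as a dual method for a linear program. In the unweighted case, the $L_1$ distance to monotonicity is known to equal the maximum weight of a matching of pairs that are out of order. A proof for partial orders is given by Lange and Vasilyan [7, Appendix D], who adapt an argument of Berman, Raskhodnikova, and Yaroslavtsev.

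Our inequality (4) is an instance of weak duality, and Lemma 1 is the corresponding complementary slackness condition. These principles are classical. The contribution of this note is the observation that the record of removals in Algorithm 1 is already an optimal dual solution, and that this can be read off from (2).

### 9.1 Comparison

#### 9.1.1 Simplicity

All proofs of Theorem 3 have to say what the while-loop does and count the heap operations. Beyond that, the dynamic programming proof has four parts:

1. a recursion for the functions $f_k$;
2. an induction that determines their shape and the effect of minimizing over the previous variable;
3. an encoding of the functions by slope differences, with a check that the queue operations implement the recursion;
4. a backward argument that recovers an optimal sequence.

One can shorten the presentation by writing the functions as sums of terms $m\,(b-t)^+$ from the start, but the induction, the minimization, and the recovery are still needed. A proof by thresholds has to track the queue at each threshold, solve the binary problem, and put the thresholds back together.

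Our proof replaces these steps by Lemma 1 and the three lines of (4). It involves no auxiliary optimization problem, no convexity, and no medians. It needs no special treatment of ties or irrational weights, and it does not presuppose that an optimum exists.

Dynamic programming keeps one advantage: it explains how to find the algorithm, whereas our proof starts with the algorithm in hand.

#### 9.1.2 What the Proof Yields

By (3) and (4), the optimal error is

$$E(z)=\sum_{j=1}^n\sum_{i\le j}x_{ij}\,(a_i-a_j).$$

The first $k$ rounds do not depend on later data. Stopping the outer sum at $j=k$ therefore gives the optimal error for the prefix $a_1,\dots,a_k$, the quantity needed in Stout's prefix regression [10].

The equality case of (4) also describes all optimal solutions. An increasing sequence $y$ is optimal if and only if conditions (a) and (b) of Lemma 1 hold with $y$ in place of $z$.

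## 10 Greedy Algorithms with Regret

The loop of Section 7, which inserts twice and deletes once, is well known in programming contests [9, Section 12]. With the order reversed, it also solves the trading problem *Buy Low Sell High* (Codeforces 865D, see [8]). There it is commonly explained as a greedy method "with regret": a deleted token is paired with the current round, and the second copy allows the pairing to be revised later. The idea of linking the round in which a token enters with the round in which it leaves belongs to this folklore.

We know of no earlier source that uses this link to prove the optimality of the sequence (2), with or without weights. The contest literature is large and informal, however, and we cannot rule out that the argument has been noticed there.

## References

1. R. K. Ahuja and J. B. Orlin. A fast scaling algorithm for minimizing separable convex functions subject to chain constraints. *Operations Research*, 49:784–789, 2001.
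2. P. A. Fernandes. Bivariate isotonic regression by dynamic programming. arXiv:2607.12629, 2026.
3. N. Chakravarti. Isotonic median regression: a linear programming approach. *Mathematics of Operations Research*, 14(2):303–308, 1989. `doi:10.1287/moor.14.2.303`.
4. D. S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. *SIAM J. Discrete Math.*, 16(2):192–207, 2003.
5. A. I. Jordan, A. Mühlemann, and J. F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.
6. V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sciences*, 9(2):605–636, 2016. arXiv:1502.07770.
7. J. Lange and A. Vasilyan. Agnostic proper learning of monotone functions: beyond the black-box correction barrier. arXiv:2304.02700, 2023.
8. B. Qi. Slope trick. *USACO Guide*. `https://usaco.guide/adv/slope`.
9. G. Rote. Isotonic regression by dynamic programming. In *2nd Symposium on Simplicity in Algorithms (SOSA 2019)*, OASIcs 69, pages 1:1–1:18, 2019. `doi:10.4230/OASIcs.SOSA.2019.1`.
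10. Q. F. Stout. Unimodal regression via prefix isotonic regression. *Computational Statistics and Data Analysis*, 53:289–297, 2008.
11. Q. F. Stout. Isotonic regression via partitioning. *Algorithmica*, 66:93–112, 2013. `doi:10.1007/s00453-012-9628-4`.
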